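\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\card}{Card}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mh}{\widehat{m}}

\begin{document}
\title{\textbf{An elementary proof of the sharp Kullback-Leibler oracle inequality for histogram selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Saumard and Navarro states that an over-penalized version of Akaike's Information Criterion selects a histogram whose Kullback-Leibler loss is within a factor $1+O((\ln n)^{-1/2})$ of the best one, even when the density is unbounded. We give a short, self-contained proof that uses no empirical process theory. It rests on one truncated Chernoff bound, applied to Poissonized cell counts and to a log-likelihood ratio. The proof needs no upper bound on the bias and no relation between the bias and the moments of the density, and it covers Akaike's criterion itself. We also show that, read literally, the original statement can fail for small samples because of empty cells. We prove it in every case where this obstruction does not rule it out.

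\medskip
\noindent\textbf{MSC 2010 subject classifications:} 62G07, 60E15.

\noindent\textbf{Key words and phrases:} model selection, AIC, over-penalization, histogram, oracle inequality, Poissonization.
\end{abstract}

\section{Introduction}

Akaike's Information Criterion (AIC, \cite{Aka}) was designed to select an estimator with small Kullback-Leibler (KL) loss, and the choice of the partition of a histogram is a basic problem on which to test whether it does so. Hall \cite{Hall} studied this question asymptotically. Castellan \cite{Cas} gave a nonasymptotic analysis (see also \cite[Chapter 7]{Mas}), on which Birg\'e and Rozenholc \cite{BR} based a practical rule for the number of bins.

Saumard and Navarro \cite{SN} proposed adding to the AIC penalty a term of the size of the deviations of the excess risks. Their main result, \cite[Theorem 3.2]{SN}, bounds the KL loss of the selected histogram by that of the oracle. The leading constant tends to one, there is no remainder term, and the density may be unbounded.\footnote{Statements and numbers quoted from \cite{SN} are those of the arXiv text. We have not compared it with the journal version.}

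Their proof, the only one we know of, has three layers. The chi-square statistic is written as the supremum of an empirical process and controlled by the inequalities of Bousquet \cite{Bou} and Klein and Rio \cite{KR}, together with a variance bound for suprema. The empirical bias is controlled by Bernstein-type inequalities and margin relations, which lose a power of $n$. Finally, a case analysis locates the dimension of the oracle, so that this loss can be absorbed under an extra condition on the exponents.

We start instead from the fact that, under the same assumptions, the risk of \emph{every} model exceeds $1/n$ by a power of $n$. Additive errors of order $(\ln n)^{5/2}/n$ are therefore harmless. This leaves room to make the cell counts independent and to truncate all variables at the level $(\ln n)^{3/2}$. What remains are sums of bounded independent variables.

The individual devices are known. Comparing the criterion and the loss with one deterministic risk, uniformly over the models, is the method of Shibata \cite{Shi} and Li \cite{Li}. For histograms, see Stone \cite{Sto}, who also assumed a lower bound on the bias, and Yu and Speed \cite{YS}. The passage from KL divergences to the chi-square statistic is used in \cite{Cas,SN}. Poissonization at the price of a factor $\sqrt n$ is textbook material \cite[Chapter 5]{MU}. The closest use of it that we know is by Canonne, Sun and Suresh \cite{CSS}, who combine it with truncation to bound the upper tail of the KL loss of the Laplace estimator. Finer results on the empirical relative entropy are in \cite{Agr,BP}. Our proof does not invoke any result from these works.

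Our contributions are the following.
\begin{itemize}
\item We prove the oracle inequality of \cite{SN}, with the same rate and the same probability, from Markov's inequality and the formulas of Taylor and Stirling.
\item We remove the upper bound on the bias, the condition on the exponents, and the requirement that the over-penalization constant be large.
\item We identify the only way in which the statement of \cite{SN} can fail, namely an infinite loss caused by an empty cell, and we show by an example that it does occur.
\end{itemize}

Section \ref{s:frame} fixes the notation. Section \ref{s:results} states the results and compares them with \cite{SN}. Three short lemmas are stated in Section \ref{s:tools}, and the example is given in Section \ref{s:example}. All proofs are in Section \ref{s:proofs}.

\section{Statistical Framework and Notations}\label{s:frame}

\subsection{Histogram Models}

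Let $\xi_1,\dots,\xi_n$ be independent with law $P=f_*\cdot\mu$, where $\mu$ is a probability measure on a measurable space $\mathcal Z$. We write $P_n$ for the empirical measure, $\K(f_*,f)=P\ln(f_*/f)$ for the KL loss of a density $f$, and
\[
\ell=\ln(n+1).
\]
A model $m$ is given by a partition $\Lambda_m$ of $\mathcal Z$ into $D_m+1$ cells, each of positive probability under $P$. On a cell $I$, the projection $f_m$ equals $P(I)/\mu(I)$ and the histogram $\hat f_m$ equals $P_n(I)/\mu(I)$. We set
\[
N_I=nP_n(I),\qquad \lambda_I=nP(I),\qquad Z_I=\frac{N_I-\lambda_I}{\sqrt{\lambda_I}},\qquad u_I=\frac{N_I-\lambda_I}{\lambda_I}.
\]
Pearson's statistic is $\chi_m^2=\sum_{I\in\Lambda_m}Z_I^2=\sum_{I\in\Lambda_m}\lambda_Iu_I^2$.

\subsection{Penalization}

Given a finite collection $\M$ of models, the selected model $\mh$ is any measurable minimizer of $-P_n\ln\hat f_m+\pen(m)$. Equivalently, it minimizes
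\[
\crit(m)=P_n\ln(f_*/\hat f_m)+\pen(m).
\]
We allow any penalty such that, for some constant $\Delta\ge0$ and all $m\in\M$,
\begin{equation}\label{pen}
|n\pen(m)-D_m|\le\Delta\,\varepsilon_n^+(m)D_m,\qquad
\varepsilon_n^+(m)=\max\left\{\sqrt{\frac{D_m\ell}{n}},\sqrt{\frac{\ell}{D_m}},\frac{\ell}{D_m}\right\}.
\end{equation}
The over-penalization of \cite{SN} is $\pen(m)=(1+\Delta\varepsilon_n^+(m))D_m/n$. AIC is the case $\Delta=0$.

Since $\hat f_m/f_m=1+u_I$ on $I$ and $\sum_I\lambda_Iu_I=0$, the loss and the criterion can be written as
\begin{align}
n\K(f_*,\hat f_m)&=n\K(f_*,f_m)+\sum_{I\in\Lambda_m}\lambda_I\big[u_I-\ln(1+u_I)\big],\label{loss}\\
n\crit(m)&=nP_n\ln\frac{f_*}{f_m}-\sum_{I\in\Lambda_m}\lambda_I\big[(1+u_I)\ln(1+u_I)-u_I\big]+n\pen(m).\label{crit}
\end{align}
The brackets are nonnegative. In particular, $\K(f_*,\hat f_m)\ge\K(f_*,f_m)$.

\section{Theoretical Guarantees}\label{s:results}

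\noindent\underline{Set of assumptions (\textbf{H})}. There are constants $\alpha\ge0$ and $\kappa,s,J,c,\beta>0$ such that the following hold for every $m\in\M$.
\begin{description}
\item[(H1)] Size of the collection: $\card(\M)\le n^\alpha$ and $1\le D_m\le n$.
\item[(H2)] Mass of the cells: $nP(I)\ge\kappa\ell^2$ for all $I\in\Lambda_m$.
\item[(H3)] Moment of the density: $Pf_*^s=\int f_*^{1+s}d\mu\le J$.
\item[(H4)] Lower bound on the bias: $\K(f_*,f_m)\ge cD_m^{-\beta}$.
\end{description}
Throughout the paper, the numbers $A$, $L$, $n_0$, the constants implied by $O(\cdot)$ and the meaning of ``$n$ large'' depend only on these six constants and on $\Delta$.

\subsection{Concentration of the Loss and of the Criterion}

The quantities \eqref{loss} and \eqref{crit} are both close to the deterministic number
\[
R_m=n\K(f_*,f_m)+D_m/2 .
\]

\begin{theorem}\label{t:conc}
Assume \textup{(\textbf{H})} and \eqref{pen}. There exist $A$ and $n_0$ such that for $n\ge n_0$, with probability at least $1-(n+1)^{-2}$, every $m\in\M$ satisfies
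\[
|n\K(f_*,\hat f_m)-R_m|\le\frac{AR_m}{\sqrt\ell}
\qquad\text{and}\qquad
|n\crit(m)-R_m|\le\frac{AR_m}{\sqrt\ell}.
\]
\end{theorem}

\subsection{An Oracle Inequality}

A histogram with an empty cell has infinite loss. No oracle inequality, whatever its constant, can hold on the event
\[
E_n=\Big\{\K(f_*,\hat f_{\mh})=\infty\ \text{ and }\ \min_{m\in\M}\K(f_*,\hat f_m)<\infty\Big\}.
\]
The main theorem says that this is the only obstruction.

\begin{theorem}\label{t:main}
Assume \textup{(\textbf{H})} and \eqref{pen}. There exists $L$ such that, for every $n\ge1$, the inequality
\begin{equation}\label{oracle}
\K(f_*,\hat f_{\mh})\le\left(1+\frac{L}{\sqrt{\ln(n+1)}}\right)\min_{m\in\M}\K(f_*,\hat f_m)
\end{equation}
fails with probability at most $\max\{(n+1)^{-2},\PP(E_n)\}$. Moreover, $\PP(E_n)\le(n+1)^{-2}$ as soon as
\begin{equation}\label{cells}
nP(I)\ge(\alpha+3)\ell\qquad\text{for all }m\in\M\text{ and }I\in\Lambda_m .
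\end{equation}
\end{theorem}

To compare with \cite{SN}, we recall the set of assumptions (\textbf{SA}) of that paper. With $\tau=\sqrt3-\sqrt2$ and positive constants $A_+,A_{\min},A_\Lambda,C_\pm$ and $\beta_-\ge\beta_+$, it reads as follows.
\begin{description}
\item[(P1), (P2)] $\card(\M)\le n^\alpha$ and $D_m\le A_+n/\ell^2\le n$.
\item[(Asm)] $f_*\ge A_{\min}$, and $J:=\int f_*^p\,[(\ln f_*)^2\vee1]\,d\mu<\infty$ for some $p>1$.
\item[(Alr)] $D_m\min_{I\in\Lambda_m}\mu(I)\ge A_\Lambda\ge A_+(\alpha+6)/\tau$.
\item[(Ap)] $C_-D_m^{-\beta_-}\le\K(f_*,f_m)\le C_+D_m^{-\beta_+}$.
\end{description}
Theorem 3.2 of \cite{SN} also assumes that $\Delta$ is large enough and that, for some $r\in(0,p-1)$,
\begin{equation}\label{expo}
\beta_-<\frac{p(1+\beta_+)}{1+p+r}\qquad\text{or}\qquad\frac p{1+r}>\beta_-+\frac{\beta_-}{\beta_+}-1 .
\end{equation}
It asserts that, for every $n\ge1$, over-penalization satisfies \eqref{oracle} with probability at least $1-(n+1)^{-2}$, where $L$ depends on $\Delta$, $r$ and the constants above.

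This assertion needs one correction. Its proof applies \cite[Theorem 3.1]{SN}, which requires lower regularity with respect to $P$, whereas (\textbf{Alr}) is stated with respect to $\mu$. Passing from one to the other costs a factor $A_{\min}$, and Section \ref{s:example} shows that this factor cannot be ignored. The hypothesis used in that proof implies $nP(I)\ge(\alpha+6)\ell/\tau$, which is stronger than \eqref{cells}.

\begin{corollary}\label{c:SN}
Assume \textup{(\textbf{SA})}, and let $\pen(m)=(1+\Delta\varepsilon_n^+(m))D_m/n$ with any $\Delta\ge0$. There exists $L$, depending only on $\Delta$ and the constants of \textup{(\textbf{SA})}, such that \eqref{oracle} holds with probability at least $1-(n+1)^{-2}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $n\ge1$ is arbitrary and \textup{(\textbf{Alr})} is read with $P$ in place of $\mu$;
\item[(ii)] $A_{\min}\ln(n+1)\ge\tau$;
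\item[(iii)] $n\ge1$ is arbitrary and $\PP(E_n)\le(n+1)^{-2}$.
\end{enumerate}
\end{corollary}

Case (i) is the corrected theorem of \cite{SN}. The condition in (iii) is necessary for the conclusion, so the literal statement is also proved in every instance where it is true. We use neither \eqref{expo} nor the upper bound in (\textbf{Ap}).

\begin{remark}
As in the last steps of the proof of \cite[Theorem A.2]{SN}, bounded sample sizes are absorbed into the constant $L$. It is conjectured in \cite[Section 3.2]{SN} that AIC cannot satisfy such a bound for all sample sizes. Case (i) with $\Delta=0$ shows that it does, as long as $L$ is left unspecified. This does not bear on the advantage of over-penalization seen in the simulations of \cite{SN}. We also do not recover the finer deviation bounds that \cite{SN} proves along the way, since \eqref{oracle} does not need them.
\end{remark}

\section{Probabilistic and Analytical Tools}\label{s:tools}

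\subsection{A Truncated Chernoff Bound}

The first lemma is a simple form of the truncation argument of Fuk and Nagaev \cite{FN}.

\begin{lemma}\label{l:trunc}
Let $Y_1,\dots,Y_k$ be independent real random variables with $\sum_j\E Y_j^2\le v<\infty$. For all $b,x>0$,
\[
\PP\Big(\max_j|Y_j|\le b\ \text{ and }\ \Big|\sum_j(Y_j-\E Y_j)\Big|>\frac vb+bx\Big)\le2e^{-x}.
\]
\end{lemma}

\subsection{Cell Counts}

After Poissonization, this lemma gives both tails of Pearson's statistic at once.

\begin{lemma}\label{l:chi}
Let $m$ be a model, $1\le x\le\min_{I\in\Lambda_m}\lambda_I$ and $b\ge4x$. With probability at least $1-6\sqrt n\,(D_m+2)e^{-x}$,
\begin{equation}\label{chi}
\max_{I\in\Lambda_m}Z_I^2\le4x\qquad\text{and}\qquad|\chi_m^2-(D_m+1)|\le\frac{4(D_m+1)}b+bx .
\end{equation}
\end{lemma}

\subsection{Log-Likelihood Ratios}

The last lemma takes the place of the margin relations of \cite{SN}. It loses a logarithm where they lose a power, which is why \eqref{expo} disappears. Bounds of this kind, in terms of the Hellinger distance, go back to Wong and Shen \cite[Theorem 5]{WS}; see also Kaji \cite{Kaji}.

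\begin{lemma}\label{l:llr}
Let $Y$ be a real random variable with $\E e^{-Y}\le1$ and $\E e^{sY}\le M<\infty$, where $s>0$. For all $t\ge0$,
\[
\PP(|Y|>t)\le e^{-t}+Me^{-st}\qquad\text{and}\qquad \E Y^2\le(2+t)\,\E Y+8s^{-2}Me^{-st/2}.
\]
\end{lemma}

\section{An Example with an Empty Cell}\label{s:example}

We show that (\textbf{SA}) and \eqref{expo} alone do not make $E_n$ unlikely, however large $\Delta$ is. This section is not used in the proofs.

Let $\mu$ be the Lebesgue measure on $[0,1]$, and cut $[0,1]$ into consecutive thirds $I_1,I_2,I_3$. Let $f_*$ be constant on each third, with respective masses $10^{-5}$, $\frac12-10^{-5}$ and $\frac12$. Take $n=10^4$ and two models,
\[
\Lambda_{m_1}=\{I_1,\ I_2\cup I_3\},\qquad\Lambda_{m_2}=\{I_1\cup I_2,\ I_3\}.
\]
Both have dimension one and positive bias. Hence (\textbf{SA}) and \eqref{expo} hold with $\alpha=1$, $A_\Lambda=1/3$, $A_+=\tau/21$, $p=3$ and $r=\beta_\pm=1$; note that $A_+n/\ell^2\approx1.78$. The two penalties are equal, so the model with the larger likelihood is selected.

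By a union bound and Chebyshev's inequality, with probability at least $1-0.1-0.0025$ the cell $I_1$ is empty and $q=P_n(I_3)$ lies in $[0.4,0.6]$. In that case, using $\ln y\le y-1$,
\[
P_n\ln\hat f_{m_2}=q\ln(3q)+(1-q)\ln\frac{3(1-q)}2\le\frac92\Big(q-\frac13\Big)^2\le0.32<\ln\frac32=P_n\ln\hat f_{m_1}.
\]
So $\mh=m_1$, whose loss is infinite, while the loss of $m_2$ is finite. Thus $\PP(E_n)>0.89$.

\section{Proofs}\label{s:proofs}

\subsection{Proofs Related to Section \ref{s:tools}}

We use twice that $e^z\le1+z+z^2$ for $|z|\le1$.

\begin{proof}[Proof of Lemma \ref{l:trunc}]
Since $1+z+z^2$ is always positive, $e^z\one_{|z|\le1}\le1+z+z^2$ for every real $z$. Hence
\[
\E\big[e^{\pm Y_j/b}\one_{|Y_j|\le b}\big]\le\exp\big(\pm\E Y_j/b+\E Y_j^2/b^2\big).
\]
With $S=\sum_j(Y_j-\E Y_j)$, independence gives $\E[e^{\pm S/b}\one_{\max_j|Y_j|\le b}]\le e^{v/b^2}$. Apply Markov's inequality for each sign.
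\end{proof}

\begin{proof}[Proof of Lemma \ref{l:chi}]
Suppose first that the $N_I$ are independent Poisson variables with means $\lambda_I$. Then $\E Z_I^2=1$ and $\E Z_I^4=3+1/\lambda_I\le4$. For $|t|\le\sqrt{\lambda_I}$,
\[
\ln\E e^{tZ_I}=\lambda_I\big(e^{t/\sqrt{\lambda_I}}-1-t/\sqrt{\lambda_I}\big)\le t^2 .
\]
Taking $t=\pm\sqrt x$ gives $\PP(Z_I^2>4x)\le2e^{-x}$. Now apply Lemma \ref{l:trunc} to the variables $Z_I^2$, with $v=4(D_m+1)$. Since $b\ge4x$, we find that \eqref{chi} fails with probability at most $2(D_m+2)e^{-x}$.

The actual counts have the law of these Poisson variables conditioned on $\sum_IN_I=n$. By Stirling's bound, this event has probability $e^{-n}n^n/n!\ge1/(3\sqrt n)$. Conditioning therefore multiplies the probability of failure by at most $3\sqrt n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:llr}]
The first bound is Markov's inequality. For the second, let $\phi(y)=e^{-y}-1+y\ge0$, so that $\E\phi(Y)\le\E Y$. If $y\le0$, then $y^2\le2\phi(y)$ by Taylor's formula. If $y\ge0$, then $y^2\le(2+y)\phi(y)$, because the difference $(2+y)e^{-y}+y-2$ vanishes at $0$ and has derivative $1-(1+y)e^{-y}\ge0$. If $y>t$, then $y^2\le8s^{-2}e^{sy/2}\le8s^{-2}e^{sy-st/2}$. So for every real $y$,
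\[
y^2\le(2+t)\phi(y)+8s^{-2}e^{sy-st/2},
\]
and it remains to take expectations.
\end{proof}

\subsection{Proofs Related to Section \ref{s:results}}

\begin{proof}[Proof of Theorem \ref{t:conc}]
Let $n$ be large and fix $m\in\M$. According to whether or not $D_m$ exceeds $n^{1/(1+\beta)}$, use the term $D_m/2$ or (\textbf{H4}) to get
\begin{equation}\label{big}
R_m\ge\min\{c,1/2\}\,n^{1/(1+\beta)}\ge\ell^3 .
\end{equation}
Put
\[
x=(\alpha+4)\ell,\qquad b=\ell^{3/2},\qquad\rho=R_m/\sqrt\ell .
\]
By \eqref{big}, $\rho\ge\ell^{5/2}$, so $bx=O(\rho)$. We evaluate each term of \eqref{loss} and \eqref{crit} up to $O(\rho)$.

\smallskip
\emph{The two sums.} By (\textbf{H2}), Lemma \ref{l:chi} applies. Outside an event of probability at most $6\sqrt n(n+2)e^{-x}$, it gives
\[
\max_Iu_I^2\le\frac{4x}{\kappa\ell^2}=O(1/\ell)\qquad\text{and}\qquad\chi_m^2=D_m+O(\rho).
\]
The brackets in \eqref{loss} and \eqref{crit} both equal $u_I^2/2+O(|u_I|^3)$ when $|u_I|\le1/2$. So each of the two sums equals
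\[
\big(1+O(\ell^{-1/2})\big)\chi_m^2/2=D_m/2+O(\rho).
\]

\emph{The empirical bias.} Let $Y_i=\ln(f_*/f_m)(\xi_i)$. Then $\E Y_i=\K(f_*,f_m)$ and $\E e^{-Y_i}\le\int f_m\,d\mu=1$. On each cell, $f_m\ge P(I)\ge1/n$, so $\E e^{sY_i}\le Jn^s$ by (\textbf{H3}). Apply the first bound of Lemma \ref{l:llr} with $t=b$, noting that $b/\ell\to\infty$, and the second with $t=(2+2/s)\ell$. This gives
\begin{gather*}
\PP\big(\max_i|Y_i|>b\big)\le ne^{-b}+Jn^{1+s}e^{-sb}\le e^{-x},\\
\sum_i\E Y_i^2\le\big(2+(2+2/s)\ell\big)\,n\K(f_*,f_m)+8J/s^2=O(\ell R_m).
\end{gather*}
Since $\ell R_m/b=\rho$, Lemma \ref{l:trunc} shows that, outside an event of probability at most $3e^{-x}$,
\[
nP_n\ln(f_*/f_m)=n\K(f_*,f_m)+O(\rho).
\]

\emph{The penalty.} Summing (\textbf{H2}) over the cells gives $D_m\ell/n\le1/(\kappa\ell)$. Also $D_m\le2R_m$ and $\ell\le R_m/\ell^2$. Hence
\[
|n\pen(m)-D_m|\le\Delta\max\big\{D_m/\sqrt{\kappa\ell},\ \sqrt{D_m\ell},\ \ell\big\}=O(\rho).
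\]

Substituting these estimates, we find that \eqref{loss} and \eqref{crit} both equal $R_m+O(\rho)$. The probability that this fails for some $m\in\M$ is at most $n^\alpha\big(6\sqrt n(n+2)+3\big)(n+1)^{-\alpha-4}$, which is below $(n+1)^{-2}$ for $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Enlarge $n_0$ so that $\eta=A/\sqrt\ell\le1/2$ for $n\ge n_0$. For such $n$, on the event of Theorem \ref{t:conc}, every $m\in\M$ satisfies
\begin{equation}\label{chain}
\K(f_*,\hat f_{\mh})\le\frac{1+\eta}{1-\eta}\crit(\mh)\le\frac{1+\eta}{1-\eta}\crit(m)\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\K(f_*,\hat f_m).
\end{equation}
The last factor is at most $1+16\eta$, so \eqref{oracle} holds on that event if $L\ge16A$.

Let now $n<n_0$. By \eqref{loss}, (\textbf{H4}) and (\textbf{H1}), every loss is at least $cn_0^{-\beta}$. A histogram with finite loss has no empty cell, so it is bounded below by $1/n$. By Jensen's inequality, its loss is then at most $P\ln f_*+\ln n\le s^{-1}\ln J+\ln n_0$. Therefore \eqref{oracle} holds everywhere outside $E_n$ if
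\[
L\ge c^{-1}n_0^\beta\,(s^{-1}\ln J+\ln n_0)\sqrt{\ln n_0}.
\]

Finally, $E_n$ requires an empty cell. There are at most $(n+1)^{\alpha+1}$ cells in all, and under \eqref{cells} each is empty with probability at most $e^{-nP(I)}\le(n+1)^{-\alpha-3}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:SN}]
Assumption (\textbf{Alr}) forces $D_m\ge1$. Together with (\textbf{P2}) and (\textbf{Asm}), it gives
\[
nP(I)\ge nA_{\min}A_\Lambda/D_m\ge A_{\min}(\alpha+6)\ell^2/\tau .
\]
In case (i), the same bound holds without the factor $A_{\min}\le1$. So in every case (\textbf{H}) holds with $\kappa=A_{\min}(\alpha+6)/\tau$, $s=p-1$, $c=C_-$ and $\beta=\beta_-$. Condition \eqref{cells} holds in case (ii), and also in case (i) because $\ell\ge\ln2>\tau$. All three cases now follow from Theorem \ref{t:main}.
\end{proof}

\begin{remark}
For $n$ large, (\textbf{H4}) is used only in \eqref{big}. Without it, the same estimates hold with $\rho=(R_m+\ell^3)/\sqrt\ell$. Then \eqref{chain} remains valid after adding $\ell^3/n$ to every loss and every value of the criterion. So, under (\textbf{H1})--(\textbf{H3}) and \eqref{pen} alone and for $n\ge n_0$, inequality \eqref{oracle} holds with probability at least $1-(n+1)^{-2}$ up to the additive term $L\ell^{5/2}/n$.
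\end{remark}

\end{document}
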